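# Three-Way PPML and Heavy-Tailed Gravity Panels: Why Coverage Collapses and How to Restore It

Claude

*Autonomous unpublished manuscript*

**Abstract.** The effects of trade policy are usually estimated by Poisson pseudo-maximum likelihood (PPML) with exporter-time, importer-time, and pair fixed effects. We derive the limit theory of this estimator for $N$ countries, a fixed number of periods, and shocks with Pareto index $\alpha\in(1,2)$. The stable limit of the two-way model does not carry over. The fixed effects truncate the largest shocks, so the estimator is asymptotically Gaussian at rate $N^{\alpha/2}$, around a bias of order $N^{1-\alpha}$. Unless the bias constant vanishes, the coverage of sandwich and country-subsampling intervals tends to zero. An estimator that differences out the fixed effects avoids this bias, attains the minimax rate, and delivers valid inference without knowledge of $\alpha$.

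## 1 Introduction

The standard tool for evaluating trade agreements and currency unions is the PPML estimator of Santos Silva and Tenreyro (2006), applied to a panel with three sets of fixed effects. Exporter-time and importer-time effects absorb multilateral resistance. Pair effects absorb the permanent reasons why two countries trade and sign agreements. The existing theory for this specification assumes light tails.

Egger, Ji, and Wang (2026), henceforth EJW, estimate tail indices below two for trade, migration, and direct investment. For a cross-section of $n=N(N-1)$ pairs with exporter and importer effects, they show that estimating the fixed effects is asymptotically harmless. PPML is then correctly centered, has a stable limit at rate $n^{1-1/\alpha}$, and needs only new critical values, which subsampling countries provides. The natural question for policy work is whether the same repair works in the three-way panel.

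It does not. Once the pair effects are profiled out, each pair enters the criterion with a weight equal to its observed total flow. The ordinary pairs of a country have combined weight of order $N$. A pair whose total exceeds $N$ therefore takes over the time effects of its two countries and is largely fitted by them. There are of order $N^{2-\alpha}$ such pairs. In effect, three-way PPML truncates its own score at level $N$. This removes the stable limit, but it also removes a part of the mean of order $N^{1-\alpha}$.

We make three contributions. First, we prove that three-way PPML is asymptotically a sum of independent *bounded* functions of the scaled flows. This yields a Gaussian limit at rate $N^{\alpha/2}$ and an explicit leading bias, for every $\alpha\in(1,2)$.

Second, we show that the bias is of order $N^{1-\alpha/2}$ standard errors and that subsampling does not detect it. In a simple design with i.i.d. shocks, an agreement with no effect is found to reduce trade significantly with probability approaching one.

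Third, we show that a convex estimator built from quadruples of countries is correctly centered, and that country subsampling is valid for it. Its rate $n^{1-1/\alpha}$ is minimax, so the rate of PPML is strictly suboptimal.

**Literature.** Three strands of work are related to ours.

First, Fernández-Val and Weidner (2016) develop the incidental-parameter expansion for two-way models. Weidner and Zylkin (2021) show that three-way PPML with fixed $T$ has bias and standard deviation both of order $1/N$. Czarnowske and Stammann (2026) let $T$ grow. They find a dominant bias in many three-way models, but none for PPML with strictly exogenous regressors. These analyses assume high moments and expand around the true fixed effects. In our setting a growing number of fixed effects are estimated inconsistently, and these produce the leading terms.

Second, Jochmans (2017) derives moment conditions that are free of fixed effects, and Yang and Zhang (2023) extend them to three-way models. Resende et al. (2026) give a conditional-likelihood counterpart for counts. Our remedy uses the Jochmans and Yang–Zhang moment identity. What we add is its theory under infinite variance.

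Third, our intervals use self-normalization (Logan et al., 1973) and subsampling (Politis and Romano, 1994), in the country-level form proposed by EJW. It is classical that deliberate trimming can turn a stable limit into a Gaussian one (Csörgő, Haeusler, and Mason, 1988). Here the estimator trims without being asked to.

**Organization.** Section 2 states the model. Section 3 gives the limit theory for PPML, and Section 4 the remedy. Section 5 concludes. Appendix A contains the proofs.

## 2 A Three-Way Data-Generating Process

For pairs $\ell=(i,j)$ with $i\ne j$ and periods $t=1,\dots,T$, let
$$
y_{ijt}=\mu_{ijt}\varepsilon_{ijt},\qquad \mu_{ijt}=\exp\big(x_{ijt}'\beta_0+\phi^{\rm ex}_{it}+\phi^{\rm im}_{jt}+\phi^{\rm pr}_{ij}\big),\qquad \beta_0\in\mathbb R^p. \tag{1}
$$
The design is nonrandom, $T\ge2$ and $p$ are fixed, and $N\to\infty$. The design and the shock laws may vary with $N$.

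Stack periods into $y_\ell,\mu_\ell,\varepsilon_\ell\in\mathbb R^T$ and $x_\ell\in\mathbb R^{T\times p}$. Because of the pair effects, we may take the columns of $x_\ell$ to lie in $\mathbb V=\{h\in\mathbb R^T:\mathbf 1'h=0\}$. Put
$$
Y_\ell=\mathbf 1'y_\ell,\quad M_\ell=\mathbf 1'\mu_\ell,\quad \pi_\ell=\mu_\ell/M_\ell,\quad \Sigma(q)=\operatorname{diag}(q)-qq',\quad W_\ell=M_\ell\Sigma(\pi_\ell).
$$

Each country gives two *nodes*, one as exporter and one as importer. A pair joins exporter node $i$ to importer node $j$, and $\ell\ni v$ means that $v$ is one of them. Let $\tilde x_\ell$ be the residual from the $W$-weighted regression of $x_\ell$ on node effects $A_i+A_j$ with columns in $\mathbb V$. It satisfies the first relation below, and the second defines the profiled Hessian:
$$
\sum_{\ell\ni v}W_\ell\tilde x_\ell=0\ \text{ for every node }v,\qquad H_N=\frac1n\sum_\ell\tilde x_\ell'W_\ell\tilde x_\ell. \tag{2}
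$$

**Assumption 1 (Heavy-tailed gravity panel).** The vectors $\varepsilon_\ell\in\mathbb R_+^T$ are independent across pairs, with $\mathbb E\varepsilon_\ell=\mathbf 1$. For some $\alpha\in(1,2)$ and constants $0<c\le 1\le C<\infty$, the following hold uniformly in $\ell$ and $N$.

(a) (*Bounded, identified design*) $|x_\ell|\le C$, $c\le\mu_{\ell t}\le C$, and $H_N\succeq cI$.

(b) (*Tail bound*) $\Pr(|\varepsilon_\ell|>u)\le Cu^{-\alpha}$ for $u>0$.

(c) (*Regular variation*) There are measures $\nu_\ell$ on $\mathbb R^T_+\setminus\{0\}$, homogeneous of degree $-\alpha$, such that $u^\alpha\mathbb Ef(\varepsilon_\ell/u)-\int f\,d\nu_\ell\to0$ as $u\to\infty$ for every bounded continuous $f$ vanishing near zero. Moreover $\int_{|e|\le1}(w'e)^2\nu_\ell(de)\ge c|w|^2$ for $w\in\mathbb V$.

(d) (*Time profile of extremes*) With $\varepsilon_{\ell(1)}\ge\dots\ge\varepsilon_{\ell(T)}$ the ordered entries, $\Pr(\varepsilon_{\ell(2)}-C\varepsilon_{\ell(T-1)}>u)=o(u^{-2})$ as $u\to\infty$.

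Parts (a)–(c) are panel versions of the conditions of EJW. They allow zero flows, heteroskedasticity, and serial dependence. The last condition in (c) excludes a heavy factor that is constant over time, which the pair effect would absorb. We impose no condition on the profiling error and none on the operator norm of the covariate array.

Part (d) is used only in the analysis of PPML. It is vacuous for $T\le3$. For any $T$, it holds if shocks are independent over time, since the probability is then $O(u^{-2\alpha})$. It also holds under random growth in the sense of Kesten (1973), $\varepsilon_{\ell,t+1}=\Gamma_{\ell t}\varepsilon_{\ell t}+\Upsilon_{\ell t}$, when $\Gamma_{\ell t}$ is bounded away from zero and infinity and $\Upsilon_{\ell t}\ge0$ is bounded.

## 3 Why Three-Way PPML Fails under Heavy Tails

### 3.1 Setup

For $z\in\mathbb R^T_+$ and $h\in\mathbb V$, define fitted shares, a loss, and a residual:
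$$
\vartheta_{\ell t}(h)=\frac{\pi_{\ell t}e^{h_t}}{\sum_s\pi_{\ell s}e^{h_s}},\qquad
\mathcal L_\ell(z,h)=(\mathbf 1'z)\log\sum_t\pi_{\ell t}e^{h_t}-z'h,\qquad
r_\ell(z,h)=z-(\mathbf 1'z)\vartheta_\ell(h).
$$
Profiling out the pair effects gives a multinomial criterion (Weidner and Zylkin, 2021). In deviations from the truth, PPML solves
$$
\min_\theta\sum_\ell\mathcal L_\ell\big(y_\ell,h_\ell(\theta)\big),\qquad h_\ell(\theta)=\tilde x_\ell b+\xi_i+\xi_j, \tag{3}
$$
where $\theta=(b,\xi)$, $b=\beta-\beta_0$, and $\xi_v\in\mathbb V$.

At the solution write $\hat h_\ell$, $\hat r_\ell=r_\ell(y_\ell,\hat h_\ell)$, and $\hat W_\ell=Y_\ell\Sigma(\vartheta_\ell(\hat h_\ell))$. Let $\hat x_\ell$ be the residual of $\tilde x_\ell$ on node effects under the weights $\hat W_\ell$. The usual pair-clustered sandwich is
$$
\hat V=\frac1{n^2}\hat H^{-1}\Big(\sum_\ell\hat x_\ell'\hat r_\ell\hat r_\ell'\hat x_\ell\Big)\hat H^{-1},\qquad \hat H=\frac1n\sum_\ell\hat x_\ell'\hat W_\ell\hat x_\ell .
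$$

### 3.2 The Gaussian Limiting Distribution

The limit is governed by a problem with two nodes. Suppose that pair $\ell=(i,j)$ receives a flow $Nz$ in an otherwise noiseless world, and that only its own two nodes adjust. Let $a_i(z),a_j(z)\in\mathbb V$ minimize
$$
\mathcal L_\ell(z,a_i+a_j)+\frac1N\sum_{v\in\{i,j\}}\sum_{m\ni v}\mathcal L_m(\mu_m,a_v). \tag{4}
$$
The resulting score for $\beta$, divided by $N$, is
$$
\psi_\ell(z)=\tilde x_\ell'r_\ell(z,a_i+a_j)+\frac1N\sum_{v\in\{i,j\}}\sum_{m\ni v}\tilde x_m'r_m(\mu_m,a_v). \tag{5}
$$
With known node effects the score would be the linear function $\psi^0_\ell(z)=\tilde x_\ell'r_\ell(z,0)$. The two agree to first order at zero, but $\psi_\ell$ is bounded (Lemma A.3).

Let $\dot\psi_\ell(z)=\frac{d}{du}\psi_\ell(uz)|_{u=1}$, write $\circ$ for the entrywise product, and define
$$
B_N=\frac1n\sum_\ell\int(\psi_\ell-\psi^0_\ell)(\mu_\ell\circ e)\,\nu_\ell(de),\qquad
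\Omega_N=\frac1n\sum_\ell\int(\psi_\ell\psi_\ell')(\mu_\ell\circ e)\,\nu_\ell(de).
$$
Define $\dot\Omega_N$ like $\Omega_N$, with $\dot\psi_\ell$ in place of $\psi_\ell$.

**Theorem 1 (Gaussian limit, dominant bias, and vanishing coverage).** *Under Assumption 1, $\hat\beta$ exists with probability approaching one, $B_N$ is bounded, and the eigenvalues of $\Omega_N$ and $\dot\Omega_N$ are bounded away from zero and infinity. Moreover:*

*(i) (Expansion) For a nonrandom sequence $d_N=o(N^{1-\alpha})$,*
$$
\hat\beta-\beta_0=\frac Nn H_N^{-1}\sum_\ell\psi_\ell(y_\ell/N)+d_N+o_p(N^{-\alpha/2}).
$$

*(ii) (Gaussian limit) For a nonrandom sequence $\beta_N=\beta_0+N^{1-\alpha}\{H_N^{-1}B_N+o(1)\}$,*
$$
N^{\alpha/2}\,\Omega_N^{-1/2}H_N(\hat\beta-\beta_N)\xrightarrow{d}\mathcal N(0,I_p).
$$

*(iii) (Sandwich) $N^\alpha\hat V-H_N^{-1}\dot\Omega_NH_N^{-1}\xrightarrow{p}0$.*

*(iv) (Coverage) Suppose $\liminf|[H_N^{-1}B_N]_k|>0$. Then the $t$-statistic for the true value $\beta_{0,k}$ is of exact order $N^{1-\alpha/2}$ in probability, and the coverage of the sandwich interval tends to zero. So does the coverage of the country-subsampling interval of Section 4.1 applied to $(\hat\beta,\hat V)$, for any subsample size with $G\to\infty$ and $G/N\to0$.*

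The orders compare as follows.

| Estimator | Centering error | Random error | Limit law |
|---|---|---|---|
| Two-way PPML (EJW) | negligible | $N^{2/\alpha-2}$ | stable |
| Three-way PPML (Theorem 1) | $N^{1-\alpha}$ | $N^{-\alpha/2}$ | Gaussian |
| Tetrad estimator (Theorem 2) | negligible | $N^{2/\alpha-2}$ | stable |

For every $\alpha\in(1,2)$ we have $N^{-\alpha/2}\ll N^{2/\alpha-2}\ll N^{1-\alpha}$. At $\alpha=2$ all three equal $1/N$, the order found by Weidner and Zylkin.

The failure is hard to see in regression output, because the estimator is approximately normal and its standard error is asymptotically nonrandom. A correction aimed at a $1/N$ bias also misses it. If half-size panels share the bias constant of the full panel, a half-panel jackknife only multiplies the leading bias by $2-2^{\alpha-1}$.

### 3.3 When Is the Bias Nonzero?

The condition in part (iv) needs neither heteroskedastic shocks nor serial dependence. It holds when trade grows and agreements are signed by pairs that already trade more, which is the selection that pair effects are meant to handle.

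**Proposition 1 (A placebo agreement).** *Let $T=2$, and let the only regressor equal zero in period 1 and $D_\ell\in\{0,1\}$ in period 2. At every node, let the same fraction $\bar D$ of pairs be treated, with $\bar D$ bounded away from 0 and 1. Let $\beta_0=0$ and $\mu_\ell=g_0^{D_\ell}(1,g_1)'$ for fixed $g_0,g_1>1$. Let the $\varepsilon_{\ell t}\ge0$ be i.i.d. with mean one and $\Pr(\varepsilon_{\ell t}>u)\sim c_+u^{-\alpha}$, where $c_+>0$ and $\alpha\in(1,2)$.*

*Then Assumption 1 holds and $\limsup B_N<0$. With probability approaching one, both intervals in Theorem 1(iv) lie entirely below zero.*

## 4 Robust Inference via Differencing and Subsampling

The bias comes from fitting the node effects, so we eliminate them. Let $\omega=(i,i',j,j',t,s)$ range over four distinct countries and two distinct periods, and put
$$
P_\omega=y_{ijt}\,y_{i'j't}\,y_{ij's}\,y_{i'js},
$$
$$
\Delta_\omega=(x_{ijt}+x_{i'j't}-x_{ij't}-x_{i'jt})-(x_{ijs}+x_{i'j's}-x_{ij's}-x_{i'js}).
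$$
The four factors of $P_\omega$ belong to different pairs, so its mean is finite even though the shocks have infinite variance. By (1),
$$
\mathbb EP_\omega=m_\omega\exp(\Delta_\omega'\beta_0/2), \tag{6}
$$
where $m_\omega$ is the square root of the product of the eight means involved. Exchanging $j$ and $j'$ preserves $m_\omega$ and reverses the sign of $\Delta_\omega$. This is the Jochmans and Yang–Zhang identity, written symmetrically so that it leads to a convex criterion.

### 4.1 The Procedure

**Step 1. Tetrad estimation.** With $n_2=(N-2)(N-3)$, let $\check\beta$ minimize the convex function
$$
Q(\beta)=\frac1{2nn_2}\sum_\omega P_\omega\exp(-\Delta_\omega'\beta/2).
$$
Set $\check J=\nabla^2Q(\check\beta)$ and
$$
\check g_{ij}=\frac1{n_2}\sum_{i',j',t,s}P_\omega e^{-\Delta_\omega'\check\beta/2}\Delta_\omega,\qquad
\mathrm{se}_k=\frac1n\Big(\sum_\ell[\check J^{-1}\check g_\ell]_k^2\Big)^{1/2}.
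$$

**Step 2. Country subsamples.** Draw $\mathcal M$ sets $\mathcal S$ of $G$ countries, independently and uniformly. Repeat Step 1 on the panel induced by each set, and record $(\check\beta_{\mathcal S,k}-\check\beta_k)/\mathrm{se}_{\mathcal S,k}$. Record zero if this is undefined.

**Step 3. Interval.** With $\hat q_\gamma$ the empirical $\gamma$-quantile of the recorded values, report
$$
\mathrm{CI}_{1-\gamma,k}=\big[\check\beta_k-\hat q_{1-\gamma/2}\,\mathrm{se}_k,\ \check\beta_k-\hat q_{\gamma/2}\,\mathrm{se}_k\big].
$$

### 4.2 Asymptotic Validity

Let $J_N=(8nn_2)^{-1}\sum_\omega m_\omega\Delta_\omega\Delta_\omega'$. Let $\kappa_{ij}$ be the $T\times p$ matrix whose row $t$ is $n_2^{-1}\sum_{i',j',s}m_\omega\Delta_\omega'$. Fix $k$, let $w_\ell$ be column $k$ of $\kappa_\ell J_N^{-1}$, and put $c_{\pm,N}=n^{-1}\sum_\ell\nu_\ell\{e:\pm w_\ell'e>1\}$.

**Theorem 2 (Rate optimality and valid inference).** *Suppose Assumption 1(a) and (b) hold.*

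*(i) (Expansion) The estimator satisfies*
$$
\check\beta-\beta_0=J_N^{-1}\frac1n\sum_\ell\kappa_\ell'(\varepsilon_\ell-\mathbf 1)+o_p(n^{1/\alpha-1})=O_p(n^{1/\alpha-1}).
$$

*(ii) (Optimality) No estimator of $\beta_{0,k}$ has error $o_p(n^{1/\alpha-1})$ under all sequences of processes that have the given covariates and satisfy (a) and (b).*

*(iii) (Inference) Suppose also that (c) holds. Along any subsequence on which $c_{\pm,N}$ converge, $n^{1-1/\alpha}(\check\beta_k-\beta_{0,k})$ has a nondegenerate, mean-zero, $\alpha$-stable limit. If $G,\mathcal M\to\infty$ and $G/N\to0$, then along the full sequence*
$$
\Pr(\beta_{0,k}\in\mathrm{CI}_{1-\gamma,k})\to1-\gamma .
$$

*(iv) (Finite variance) Replace (b) and (c) by uniform integrability of $|\varepsilon_\ell|^2$ and $\operatorname{Var}(w'\varepsilon_\ell)\ge c|w|^2$ for $w\in\mathbb V$. Then (i) holds with $\alpha=2$, the $t$-statistic is asymptotically standard normal, and the coverage statement remains true.*

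### 4.3 Practical Guidance

**Computation.** Let $U^{ts}$ be the $N\times N$ matrix with zero diagonal and entries $y_{ijt}\exp\{-(x_{ijt}-x_{ijs})'\beta/2\}$. Then $2nn_2Q(\beta)$ equals $\sum_{t\ne s}\operatorname{tr}[(U^{ts}U^{st\prime})^2]$, up to terms with $i=i'$ or $j=j'$ that do not depend on $\beta$. Evaluating $Q$ therefore costs $O(T^2N^3)$ operations.

**Scaling.** Multiplying each pair by a nonrandom, time-invariant weight changes only its pair effect. Such weights can be used to keep large economies from dominating the products.

## 5 Conclusion

In a two-way gravity regression, heavy tails change the critical values. In a three-way regression they move the estimator, by an amount that grows without bound relative to its standard error. Differencing out the fixed effects restores correct centering and the optimal rate, after which subsampling is valid.

The results are asymptotic, and we report no finite-sample evidence. Like EJW, we maintain bounded means and independence across pairs. We do not know whether Assumption 1(d) can be dropped from Theorem 1 when $T\ge4$.

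## Appendix A. Proofs

Sections A.1–A.3 prove the results in the text. Section A.4 contains the technical lemmas, each of which uses only earlier lemmas.

### A.1 Notation and Proof of Theorem 1

**Notation.** Throughout, $N$ is large. Constants $c,C$ may change from line to line, and $C_L$ may also depend on a fixed number $L\ge1$. Set
$$
\delta=(\alpha-1)/5,\qquad \tau=N^{1-\delta},\qquad \rho_N=N^{-\delta}\log^2N .
$$
Then $\tau^{1-\alpha}\le N\tau^{-\alpha}\le N^{-3\delta}$ and $2/\alpha<2-\delta$. Assumption 1(b) gives
$$
\mathbb E[Y_\ell;Y_\ell>u]\le Cu^{1-\alpha},\qquad \mathbb E[Y_\ell^2;Y_\ell\le u]\le Cu^{2-\alpha}. \tag{A.1}
$$

By parts (b) and (d), with probability approaching one every pair satisfies
$$
Y_\ell\le N^{2-\delta},\qquad N+y_{\ell(2)}\le C(N+y_{\ell(T-1)}), \tag{A.2}
$$
where $C\ge2$. In Steps 1–3 and in Lemmas A.4–A.7, we replace $y_\ell$ by zero whenever (A.2) fails. This preserves independence and (A.1), and it affects only pairs with $Y_\ell>N$.

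Call a pair *large* if $Y_\ell>\tau$ and *small* otherwise. Write $y^\circ_\ell=y_\ell1\{Y_\ell\le\tau\}$ and $Y^\circ_\ell=\mathbf 1'y_\ell^\circ$. Let $\mathcal N_\ell$ be the event that another large pair shares a node with $\ell$. Call $\ell$ *regular* if $Y_\ell\le LN$ and $\mathcal N_\ell$ fails.

A *shrunken array* is $(u_my_m)_m$, where $u_m\in[0,1]$ and $u_m=1$ for all small pairs except at most one. The labels large, small, and regular always refer to the array before shrinking. Shrinking preserves (A.2).

Lemmas A.4–A.7 give an event $\mathcal G$ with $\Pr(\mathcal G^c)\le CN^{-4}$ on which the following holds for every shrunken array. The estimator exists, the criterion has a nonsingular Hessian modulo the normalization of the node effects, and
$$
|\hat\beta-\beta_0|+|\hat H-H_N|\le C\rho_N,\qquad\max_\ell|\hat x_\ell|\le C. \tag{A.3}
$$
Moreover, for regular $\ell$ and $z=u_\ell y_\ell/N$,
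$$
|\hat x_\ell-\bar x_\ell(z)|+|\hat h_\ell-a_i(z)-a_j(z)|\le C_L\rho_N. \tag{A.4}
$$
Here $\bar x_\ell(z)$ is the bounded matrix of Lemma A.3, for which $\dot\psi_\ell(z)=\bar x_\ell(z)'r_\ell(z,a_i+a_j)$.

**Proof of Theorem 1.** For a shrunken array define
$$
Z=nH_N(\hat\beta-\beta_0)-N\sum_m\psi_m(u_my_m/N).
$$
In this definition, replace $\hat\beta-\beta_0$ by zero if it is undefined or has norm above one. This convention is inactive on $\mathcal G$.

*Step 1: The effect of one pair.* On $\mathcal G$, the implicit function theorem and partitioned inversion give
$$
\frac{\partial Z}{\partial u_\ell}=H_N\hat H^{-1}\hat x_\ell'r_\ell(y_\ell,\hat h_\ell)-\bar x_\ell(z)'r_\ell\big(y_\ell,a_i(z)+a_j(z)\big). \tag{A.5}
$$
For regular $\ell$, this is at most $C_L\rho_NY_\ell$ in norm by (A.3) and (A.4).

For general $\ell=(i,j)$, let $R_\ell=N+\sum_{m\ni i,\,m\ne\ell}Y_m$. The first-order condition at node $i$ implies $u_\ell|r_\ell(y_\ell,\hat h_\ell)|\le2R_\ell$, and $\dot\psi_\ell$ is bounded. Hence (A.5) is at most $C\min(Y_\ell,R_\ell/u_\ell)$. Integrating, the change in $Z$ as $u_\ell$ goes from 0 to 1 is at most
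$$
E_\ell=C_L\rho_NY_\ell\,1\{\ell\text{ regular}\}+C\min\big(Y_\ell,\sqrt{Y_\ell R_\ell}\big)1\{\ell\text{ not regular}\}.
$$

Now $(R_\ell,\mathcal N_\ell)$ is independent of $y_\ell$, with $\mathbb ER_\ell\le CN$ and $\Pr(\mathcal N_\ell)\le CN^{-3\delta}$. By (A.1), $\mathbb E[\min(Y_\ell^2,Y_\ell R)]\le CR^{2-\alpha}$ for each $R>0$. Hölder's inequality gives $\mathbb E[R_\ell^{2-\alpha};\mathcal N_\ell]\le CN^{2-\alpha}N^{-3\delta(\alpha-1)}$. Therefore, uniformly in $\ell$,
$$
\mathbb EE_\ell^2\le N^{2-\alpha}\big\{C_L\rho_N^2+CN^{-3\delta(\alpha-1)}+CL^{1-\alpha}\big\}, \tag{A.6}
$$
$$
\mathbb E[E_\ell;Y_\ell>\tau]\le C_L\rho_N\tau^{1-\alpha}+C(LN)^{1-\alpha}=N^{1-\alpha}\{o(1)+CL^{1-\alpha}\}. \tag{A.7}
$$
The last equality uses $\rho_N\tau^{1-\alpha}=N^{1-\alpha-\delta(2-\alpha)}\log^2N$.

*Step 2: Variance of the remainder.* Evaluate $Z$ at the full array, and let $Z_\ell$ be its value when $y_\ell$ is set to zero. The Efron–Stein inequality (Boucheron, Lugosi, and Massart, 2013, Theorem 3.1) gives $\mathbb E|Z-\mathbb EZ|^2\le\sum_\ell\mathbb E|Z-Z_\ell|^2$.

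We have $|Z-Z_\ell|\le E_\ell$ on $\mathcal G$, and $|Z-Z_\ell|\le Cn$ always. The event $\mathcal G^c$ thus contributes $O(n^3N^{-4})=o(N^{4-\alpha})$. Applying (A.6) and letting $L\to\infty$ after $N\to\infty$,
$$
Z-\mathbb EZ=o_p(N^{2-\alpha/2}). \tag{A.8}
$$

*Step 3: Size of the remainder.* Shrink the large pairs to zero one at a time, and call the final value $Z^\circ$. By (A.7), $Z-Z^\circ=o_p(N^{3-\alpha})$.

Let $\theta$ be the estimate from $y^\circ$, and put $\|\theta\|^2=N^2|b|^2+N\sum_v|\xi_v|^2$. By Lemma A.5, on $\mathcal G$ we have $\max_\ell|h_\ell(\theta)|\le C\rho_N$ and $\sum_\ell Y_\ell^\circ|h_\ell(\theta)|^2\asymp\|\theta\|^2$.

Let $\zeta_\ell$ be either $r_\ell(y_\ell^\circ,0)$ or a column of $(Y^\circ_\ell-M_\ell)\Sigma(\pi_\ell)\tilde x_\ell$. These vectors are independent across pairs, with $|\mathbb E\zeta_\ell|\le C\tau^{1-\alpha}$ and $\mathbb E|\zeta_\ell|^2\le C\tau^{2-\alpha}$. By Cauchy–Schwarz,
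$$
\Big|\sum_\ell\zeta_\ell'h_\ell(\theta)\Big|^2\le\|\theta\|^2\Big\{\frac1{N^2}\Big|\sum_\ell\tilde x_\ell'\zeta_\ell\Big|^2+\frac1N\sum_v\Big|\sum_{\ell\ni v}\zeta_\ell\Big|^2\Big\}=\|\theta\|^2O_p(N\tau^{2-\alpha}), \tag{A.9}
$$
because the braces have mean at most $C(N\tau^{2-\alpha}+N^2\tau^{2-2\alpha})\le CN\tau^{2-\alpha}$.

Multiplying the first-order conditions by $\theta$ gives $c\|\theta\|^2\le\sum_\ell r_\ell(y^\circ_\ell,0)'h_\ell(\theta)$. Hence $\|\theta\|^2=O_p(N\tau^{2-\alpha})$. Expanding the condition for $b$ and using (2),
$$
nH_Nb=\sum_\ell\psi_\ell^0(y_\ell^\circ)-\sum_\ell(Y_\ell^\circ-M_\ell)\tilde x_\ell'\Sigma(\pi_\ell)h_\ell(\theta)+O(\|\theta\|^2).
$$
The last two terms are $O_p(N\tau^{2-\alpha})$ by (A.9). By Lemma A.3, so is $\sum_\ell|N\psi_\ell(y^\circ_\ell/N)-\psi^0_\ell(y^\circ_\ell)|\le CN^{-1}\sum_\ell (Y_\ell^{\circ})^2$.

Thus $Z^\circ=O_p(N\tau^{2-\alpha})=o_p(N^{3-\alpha})$, and so $Z=o_p(N^{3-\alpha})$. Since $2-\alpha/2<3-\alpha$, (A.8) forces $\mathbb EZ=o(N^{3-\alpha})$. This proves (i) with $d_N=(nH_N)^{-1}\mathbb EZ$. The statement carries over to the original data, which coincide with the modified data with probability approaching one.

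*Step 4: Bias and Gaussian limit.* Let the functions $f_\ell$ be uniformly Lipschitz on bounded sets, with $|f_\ell(e)|\le C\min(|e|^2,|e|)$. Then, uniformly in $\ell$,
$$
N^\alpha\mathbb Ef_\ell(\varepsilon_\ell/N)-\int f_\ell\,d\nu_\ell\to0. \tag{A.10}
$$
Indeed, the regions $|e|\le2/L$ and $|e|\ge L$ contribute at most $C(L^{\alpha-2}+L^{1-\alpha})$ to each side. After a continuous cutoff, the remaining family is precompact in the uniform norm, and Assumption 1(c) applies to a finite net.

Since $\mathbb E\psi_\ell^0(y_\ell)=0$, Lemma A.3 and (A.10) show that $\sum_\ell\psi_\ell(y_\ell/N)$ has mean $nN^{-\alpha}\{B_N+o(1)\}$ and variance $nN^{-\alpha}\{\Omega_N+o(1)\}$. The same bounds show that $B_N$, $\Omega_N$, and $\dot\Omega_N$ are bounded.

For the lower bound, note that $\psi^0_\ell(\mu_\ell\circ e)=\tilde x_\ell'W_\ell e$. Restrict the integrals to $|e|\le\eta$. Lemma A.3 and Assumption 1(a),(c) then bound the smallest eigenvalues of $\Omega_N$ and $\dot\Omega_N$ below by $c\eta^{2-\alpha}-C\eta^{4-\alpha}$, which is positive for a small fixed $\eta$.

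The summands $\psi_\ell(y_\ell/N)$ are independent and bounded, and their total variance diverges. Lindeberg's theorem and (i) give (ii).

*Step 5: The sandwich.* The bounds of Step 1 also give $|\hat x_\ell'\hat r_\ell-N\dot\psi_\ell(y_\ell/N)|\le CE_\ell$ on $\mathcal G$. By (A.6), the squares of these differences sum to $o_p(N^{4-\alpha})$. The matrix $N^\alpha n^{-1}\sum_\ell(\dot\psi_\ell\dot\psi_\ell')(y_\ell/N)$ has mean $\dot\Omega_N+o(1)$ and entrywise variance $O(N^{\alpha-2})$. Cauchy–Schwarz and (A.3) give (iii).

*Step 6: Coverage.* The claims about the $t$-statistic and the sandwich interval follow from (ii) and (iii).

By Lemma A.2, a random $G$-country panel satisfies Assumption 1 with fixed constants with probability approaching one. Parts (ii) and (iii) hold along every sequence of such panels. The subsample statistic $(\hat\beta_{\mathcal S,k}-\hat\beta_k)/\hat V_{\mathcal S,kk}^{1/2}$ is therefore $O_p(G^{1-\alpha/2})$. By Markov's inequality, so are its empirical quantiles.

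Both endpoints of the subsampling interval are then within $O_p(G^{1-\alpha/2}N^{-\alpha/2})=o_p(N^{1-\alpha})$ of $\hat\beta_k$. But $|\hat\beta_k-\beta_{0,k}|\ge cN^{1-\alpha}$ with probability approaching one. ∎

### A.2 Proof of Proposition 1

The measure $\nu_\ell$ has density $c_+\alpha e^{-\alpha-1}$ on each coordinate axis. All pairs share $\pi=(1,g_1)'/(1+g_1)$, and all nodes share $\bar M=N^{-1}\sum_{m\ni v}M_m$. By (2),
$$
\tilde x_\ell=(D_\ell-\tilde D)\big(-\tfrac12,\tfrac12\big)',\qquad \tilde D=\frac{\bar Dg_0}{\bar Dg_0+1-\bar D}.
$$
Assumption 1 follows. The double sum in (5) vanishes because $\sum_{m\ni v}M_m(D_m-\tilde D)=0$. Thus $\psi_\ell$ is $D_\ell-\tilde D$ times the second entry of $r_\ell(z,a_i+a_j)$, and $a_i=a_j=a$ by symmetry.

Consider a shock of size $e$ in period $t$, and let $s$ be the other period. Put $\zeta=M_\ell e/\bar M$ and $w=\exp(a_t-a_s)$, and write the period-$t$ residual as $\bar M\pi_1\pi_2\varrho$. The first-order condition of (4) reads
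$$
\bar M\pi_1\pi_2\varrho=\bar M\{\vartheta_t(a)-\pi_t\}=\bar M\pi_t\zeta\{1-\vartheta_t(2a)\}.
$$
Equivalently,
$$
w=1+\frac{\varrho}{1-\pi_t\varrho},\qquad \zeta=\varrho\{1+\pi_t(w^2-1)\},\qquad 0<\varrho<1/\pi_t .
$$
Here $\zeta$ is strictly increasing in both $\varrho$ and $\pi_t$. The solution $\varrho(\zeta,\pi_t)$ is therefore strictly decreasing in $\pi_t$, and the finite integral
$$
I(\pi_t)=\int_0^\infty\{\zeta-\varrho(\zeta,\pi_t)\}\,\alpha\zeta^{-\alpha-1}d\zeta
$$
is strictly increasing.

The linear score $\psi_\ell^0$ corresponds to $\varrho=\zeta$, and the two entries of a residual sum to zero. Hence
$$
B_N=-c_+\bar M^{1-\alpha}\pi_1\pi_2\{I(\pi_2)-I(\pi_1)\}\,\frac1n\sum_\ell(D_\ell-\tilde D)M_\ell^\alpha .
$$
The last average equals $(1+g_1)^\alpha\bar D(1-\bar D)(g_0^\alpha-g_0)/(\bar Dg_0+1-\bar D)$, which is positive and bounded away from zero. Since $\pi_2>\pi_1$, we obtain $\limsup B_N<0$. Step 6 above gives the final claim. ∎

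### A.3 Proof of Theorem 2

Put $\eta_\ell=\varepsilon_\ell-\mathbf 1$. Choose $q\in(1,\alpha)$ with $3(1-1/q)>2(1-1/\alpha)$.

For martingale differences $X_k$ and $1\le q\le2$, von Bahr and Esseen (1965) show that $\mathbb E|\sum X_k|^q\le2\sum\mathbb E|X_k|^q$. Consider a linear combination of monomials in the $\eta_{\ell t}$, each involving between one and four distinct pairs once each. Order the pairs and apply the inequality up to four times. This bounds the $q$-th absolute moment by $C\sum|\text{coefficient}|^q$.

*Step 1: Expansion.* By (6),
$$
-\nabla Q(\beta_0)=\frac1{4nn_2}\sum_\omega m_\omega\Delta_\omega\,\varepsilon_{ijt}\varepsilon_{i'j't}\varepsilon_{ij's}\varepsilon_{i'js}.
$$
Expand in $\eta$. The constant term vanishes by antisymmetry. The four positions contribute equally to the linear term, which is $n^{-1}\sum_\ell\kappa_\ell'\eta_\ell$. This is $O_p(n^{1/\alpha-1})$, by truncation at $n^{1/\alpha}$ and (A.1).

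Every other monomial involves $d\in\{3,4\}$ countries. There are $O(N^d)$ such monomials, with coefficients $O(N^{-d})$. Their sum has $L^q$ norm $O(N^{-3(1-1/q)})=o(n^{1/\alpha-1})$.

The same expansion gives $\nabla^2Q(\beta_0)=J_N+o_p(1)$, and $J_N\succeq cI$ by Lemma A.2. In the semidefinite order, $\nabla^2Q(\beta)$ lies within factors $e^{\pm C|\beta-\beta_0|}$ of $\nabla^2Q(\beta_0)$. Convexity now gives existence, consistency, $\check J=J_N+o_p(1)$, and (i).

*Step 2: Lower bound.* We adapt the rare-jump construction of Devroye et al. (2016). Raise $\beta_{0,k}$ by $n^{1/\alpha-1}$ and every pair effect by $Cn^{1/\alpha-1}$. The new means $\mu^*$ then satisfy $0\le\mu^*_{\ell t}-\mu_{\ell t}\le Cn^{1/\alpha-1}$.

Independently for each pair, with probability $1/(3n)$, add $3n(\mu_\ell^*-\mu_\ell)$ to $y_\ell$. The new process has mean $\mu^*$. It satisfies (a) and (b) with adjusted constants, because the jumps are $O(n^{1/\alpha})$.

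The two laws are within $1/3$ in total variation. Under at least one of them, any estimator errs by at least $n^{1/\alpha-1}/2$ with probability at least $1/3$. This proves (ii).

*Step 3: Studentization.* Write $\check g_\ell=\hat\kappa_\ell(\check\beta)'\varepsilon_\ell$, where row $t$ of $\hat\kappa_{ij}(\beta)$ is
$$
\frac1{n_2}\sum_{i',j',s}m_\omega\Delta_\omega'e^{-\Delta_\omega'(\beta-\beta_0)/2}\varepsilon_{i'j't}\varepsilon_{ij's}\varepsilon_{i'js}.
$$
The matrix $\hat\kappa_\ell(\beta_0)-\kappa_\ell$ is independent of $\varepsilon_\ell$. It has $L^q$ norm $O(N^{1/q-1})$ by the moment bound above. For $|\beta-\beta_0|\le1$, we have $|\hat\kappa_\ell(\beta)-\hat\kappa_\ell(\beta_0)|\le|\beta-\beta_0|X_\ell$, where $X_\ell$ is independent of $\varepsilon_\ell$ and bounded in $L^q$. Bounding the $\ell_2$ norm by the $\ell_q$ norm,
$$
\Big(\sum_\ell|\check g_\ell-\kappa_\ell'\varepsilon_\ell|^2\Big)^{1/2}=O_p\big(N^{2/q}(N^{1/q-1}+n^{1/\alpha-1})\big)=O_p(N^{3/q-1})=o_p(n^{1/\alpha}).
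$$

Antisymmetry in $(t,s)$ gives $\kappa_\ell'\mathbf 1=0$. Thus $w_\ell\in\mathbb V$, and the variables $\chi_\ell=n^{-1/\alpha}w_\ell'\varepsilon_\ell$ are independent with mean zero. Using $\sum_\ell|\varepsilon_\ell|^2=O_p(n^{2/\alpha})$, we obtain
$$
n^{1-1/\alpha}\big(\check\beta_k-\beta_{0,k},\ \mathrm{se}_k\big)=\Big(\sum_\ell\chi_\ell,\ \big(\textstyle\sum_\ell\chi_\ell^2\big)^{1/2}\Big)+o_p(1). \tag{A.11}
$$

*Step 4: Limit law.* Antisymmetry also gives $n^{-1}\sum_\ell x_\ell'\kappa_\ell=J_N$, so $n^{-1}\sum_\ell|w_\ell|^2\ge c$ by Cauchy–Schwarz. In polar coordinates, $\nu_\ell\{w'e>1\}$ is the integral of $(w'\cdot)_+^\alpha$ against a measure of bounded mass on the unit sphere. It is therefore Lipschitz in $w$ on bounded sets, and Assumption 1(c) gives $c\le c_{+,N}+c_{-,N}\le C$.

Pass to a subsequence with $c_{\pm,N}\to c^*_\pm$. Approximating indicators by Lipschitz functions, Assumption 1(c) yields $\sum_\ell\Pr(\pm\chi_\ell>u)\to c^*_\pm u^{-\alpha}$. By the tail bound,
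$$
\sum_\ell\mathbb E[\chi_\ell^2;|\chi_\ell|\le u]\le Cu^{2-\alpha},\qquad \sum_\ell\mathbb E[|\chi_\ell|;|\chi_\ell|>u]\le Cu^{1-\alpha}.
$$
The first fact makes the points $\chi_\ell$ converge to a Poisson process with intensity tails $c^*_\pm u^{-\alpha}$. The two bounds make the very small and the very large points negligible. Hence $(\sum\chi_\ell,\sum\chi_\ell^2)$ converges to the compensated sum $X$ and the sum of squares $V>0$ of the Poisson points.

The variable $X$ is nondegenerate, mean-zero, and $\alpha$-stable. The ratio $X/\sqrt V$ has a continuous distribution function $F$ (Logan et al., 1973; see also the atomlessness lemma of EJW). By (A.11), $F$ is the limit law of the $t$-statistic.

*Step 5: Subsampling.* A bounded average over tuples of sampled countries differs from its full-sample value by $O(G^{-1/2})$ in $L^2$. This applies to $J_{\mathcal S}$, to $\kappa_{\ell,\mathcal S}$ given that $\ell$ is sampled, and to the subsample averages of $\nu_\ell\{\pm w_\ell'e>1\}$. By the Lipschitz property in Step 4, the subsample tail constants converge in probability to $c^*_\pm$. Steps 1, 3, and 4, applied conditionally on the draw, show that $(\check\beta_{\mathcal S,k}-\beta_{0,k})/\mathrm{se}_{\mathcal S,k}$ has limit law $F$.

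The rest follows EJW. Statistics on disjoint country sets are independent. By the blocking argument of Hoeffding (1963, Section 5), the distribution function over all $G$-subsets has variance at most $1/\lfloor N/G\rfloor$ at each point. Drawing $\mathcal M$ subsets adds an error $O_p(\mathcal M^{-1/2})$. Centering at $\check\beta_k$ shifts a subsample statistic by $O_p((G/N)^{2-2/\alpha})$.

The empirical distribution function therefore converges uniformly in probability to the continuous function $F$, and coverage tends to $1-\gamma$. Every subsequence has a further subsequence of this kind, which proves (iii).

For (iv), take $q=\alpha=2$ in Steps 1 and 3. Lindeberg's theorem and the law of large numbers give $F=\mathcal N(0,1)$ for both the sample and the subsamples. The argument of Step 5 then applies. ∎

### A.4 Technical Lemmas

For a probability vector $q$ we use
$$
h'\Sigma(q)h=\sum_{s<t}q_sq_t(h_s-h_t)^2=\min_{a\in\mathbb R}\sum_tq_t(h_t-a)^2. \tag{A.12}
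$$
The second form shows that $q\le Kq^*$ entrywise implies $\Sigma(q)\preceq K\Sigma(q^*)$.

The first form turns a regression on node effects into a scalar weighted regression with one row for each $(\ell,s,t)$. In the coordinates $A_{vt}-A_{vT}$, each row has at most four nonzero entries, all equal to $\pm1$.

The first lemma is classical. Part (i) goes back to Jacobi; see Ben-Tal and Teboulle (1990).

**Lemma A.1 (Weighted least squares).** *Let $\hat A$ minimize $\sum_r\varpi_r(g_r-z_r'A)^2$ over $\mathbb R^d$, where $\varpi_r>0$ and the rows $z_r$ span $\mathbb R^d$. Draw a set $S$ of $d$ rows, forming a matrix $Z_S$, with probability proportional to $\det(Z_S)^2\prod_{r\in S}\varpi_r$.*

*(i) $\hat A=\mathbb E_S[Z_S^{-1}g_S]$.*

*(ii) For any set $R$ of rows, $\Pr_S(S\supset R)\le\prod_{r\in R}\mathrm{lev}_r$, where $\mathrm{lev}_r=\sup_{A\neq0}\varpi_r(z_r'A)^2/\sum_{r'}\varpi_{r'}(z_{r'}'A)^2$.*

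*(iii) A nonsingular $d\times d$ matrix with at most four nonzero entries per row, all $\pm1$, has an inverse with entries at most $2^d$ in absolute value.*

*Proof.* For (i), apply Cramer's rule to the normal equations and expand both determinants by Cauchy–Binet.

For (ii), let $\Pi$ be the symmetric hat matrix of the weighted regression, so that $\Pi_{rr}=\mathrm{lev}_r$. Cauchy–Binet gives $\mathbb E_S\prod_{r\in S}(1+t_r)=\det(I+\operatorname{diag}(t)\Pi)$. Comparing coefficients, $\Pr_S(S\supset R)=\det\Pi_{RR}$, and Hadamard's inequality applies.

For (iii), the determinant is a nonzero integer, and Hadamard's inequality bounds the cofactors. ∎

Call node effects *balanced* if their sum over exporters equals their sum over importers. Any node effects can be balanced without changing the sums $\xi_i+\xi_j$. Recall that $\|\theta\|^2=N^2|b|^2+N\sum_v|\xi_v|^2$.

**Lemma A.2 (Design).** *Under Assumption 1(a), $\max_\ell|\tilde x_\ell|\le C$, and $\sum_\ell|h_\ell(\theta)|^2\ge c\|\theta\|^2$ for balanced $\theta$. Also $J_N\succeq cI$. On a uniformly drawn set $\mathcal S$ of $G\to\infty$ countries, $J_{\mathcal S}\succeq cI$ and $H_{\mathcal S}\succeq cI$ with probability approaching one.*

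*Proof.* Expanding the square shows that balanced effects satisfy $\sum_\ell|\xi_i+\xi_j|^2\ge(N-2)\sum_v|\xi_v|^2$. Together with (2) and $W_\ell\asymp I$ on $\mathbb V$, this gives the lower bound for $\sum_\ell|h_\ell|^2$. It also gives $\sum_v|A_v|^2\le CN$ for the balanced coefficients that define $\tilde x$. The normal equation at $v$ then yields $|A_v|\le C+CN^{-1}\sum_w|A_w|\le C$.

The vectors $\Delta_\omega$ are unchanged when $x$ is replaced by $\tilde x$, so $J_N\preceq CH_N$. Conversely, fix $(i',j')$ and use the trial effects $A_i=x_{ij'}-x_{i'j'}$ and $A_j=x_{i'j}$, with undefined terms set to zero. Averaging over $(i',j')$ gives $H_N\preceq CJ_N+CN^{-1}I$. Both inequalities hold on subpanels, and $J_{\mathcal S}-J_N=O_p(G^{-1/2})$. ∎

**Lemma A.3 (The two-node problem).** *Uniformly in $\ell$ and $N$, the functions $a_i,a_j,\psi_\ell,\dot\psi_\ell$ are Lipschitz on bounded sets, and*
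$$
|\psi_\ell|+|\dot\psi_\ell|\le C\min(|z|,1),\qquad|\psi_\ell-\psi^0_\ell|+|\dot\psi_\ell-\psi_\ell^0|\le C\min(|z|^2,|z|).
$$
*Moreover $\dot\psi_\ell(z)=\bar x_\ell(z)'r_\ell(z,a_i+a_j)$, where $\bar x_\ell(z)=\tilde x_\ell-\bar A_i-\bar A_j$ is bounded and $(\bar A_i,\bar A_j)$ solves*
$$
(\mathbf 1'z)\Sigma\big(\vartheta_\ell(a_i+a_j)\big)\bar x_\ell+\frac1N\sum_{m\ni v}M_m\Sigma\big(\vartheta_m(a_v)\big)(\tilde x_m-\bar A_v)=0,\qquad v\in\{i,j\}. \tag{A.13}
$$

*Proof.* The losses satisfy
$$
\mathcal L_\ell(z,h)\ge\sum_tz_t\big(\max_sh_s-h_t\big)-C\,\mathbf 1'z. \tag{A.14}
$$
Thus (4) is at least $c(|a_i|+|a_j|)-C(1+|z|)$. It vanishes at the origin and is uniformly strongly convex on bounded sets. Its minimizer and the solution of (A.13) are therefore bounded and Lipschitz on bounded sets of $z$. Both vanish at $z=0$, the latter by (2).

Add $\tilde x_mb$ to the index of each pair $m$ in (4), and let $\Phi(b,z)$ be the minimum. By the envelope theorem, $\psi_\ell(z)=-\partial_b\Phi(0,z)$, and $\partial_u\Phi(b,uz)|_{u=1}$ is the loss of pair $\ell$ at its optimal index. Differentiating the first-order conditions shows that this index has $b$-derivative $\bar x_\ell(z)$ at $b=0$. Equality of mixed partials gives the formula for $\dot\psi_\ell$.

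Equations (A.13) are the normal equations of a regression with $2(T-1)$ unknowns. Lemma A.1(i),(iii) therefore bounds $\bar x_\ell$, whatever the weights. The first-order condition of (4) gives $|r_\ell(z,a_i+a_j)|\le C$, and also $|r_\ell(z,\cdot)|\le C|z|$. Hence $\psi_\ell$ is bounded and $|\dot\psi_\ell|\le C\min(|z|,1)$.

For $|z|\le1$, both $a_v$ and $\bar A_v$ are $O(|z|)$, so $\dot\psi_\ell-\psi^0_\ell=O(|z|^2)$. The remaining bounds follow from $\psi_\ell(z)=\int_0^1\dot\psi_\ell(uz)\,du/u$. ∎

We next describe the graph formed by the large pairs.

- A node is *marked* if it belongs to a large pair. The marked nodes form the set $\mathcal D$, and the other nodes form the *core*.
- A *cluster* is a connected component of the graph of large pairs. Its weight is $K=\prod(1+Y_\ell/N)$, taken over its large pairs.
- A cluster is *tame* if it is a tree with $K\le N^{1-2\delta}$, and *wild* otherwise. Set $K_v=K$ for nodes of tame clusters and $K_v=\infty$ for nodes of wild ones.
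- Each tame cluster is a *block*. All wild clusters together form one more block.
- A *bridge* is a pair $\ell=(i,j)$ that joins two different blocks. It is necessarily small. Set $\lambda_\ell=Y_\ell\min(K_i,K_j)/N$.

Finally, let $\Lambda_k$ be the sum of $\prod\lambda_\ell$ over all sets of $k$ bridges that form a tree on $k+1$ blocks.

**Lemma A.4 (A high-probability event).** *There are a constant $k_0$ and an event $\mathcal G$ with $\Pr(\mathcal G^c)\le CN^{-4}$ on which the following hold.*

*(a) $\sum_\ell Y_\ell1\{Y_\ell\le k_0\}|h_\ell(\theta)|^2\ge c\|\theta\|^2$ for all balanced $\theta$.*

*(b) Let $F_\ell(a)$ be a product of at most two specified entries of $\vartheta_\ell(a)$ and at most two of $\tilde x_\ell$. For all $v$, $t$, and integers $k\ge1$,*
$$
\sup_{a\in\mathbb V}\Big|\sum_{\ell\ni v}(y^\circ_{\ell t}-\mu_{\ell t})F_\ell(a)\Big|\le\rho_NN,\qquad\sum_{\ell\ni v}Y_\ell^\circ1\{Y_\ell>k\}\le(Ck^{1-\alpha}+\rho_N)N .
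$$

*(c) Every cluster has at most $k_0$ nodes, and at most $k_0$ clusters are wild. Also $\sum_{v\text{ tame}}K_v\le\tau$, $|\mathcal D|\le2\tau$, and $\sum_{\ell\text{ large}}Y_\ell\le\rho_NN^2$.*

*(d) For each node, the small pairs that join it to marked nodes have total flow at most $\rho_NN$.*

*(e) $\Lambda_k\le N^{5-\delta k/2}$ for all $k\ge1$.*

*Proof.* (a) For large $k_0$, the quadratic form has mean at least $c\|\theta\|^2$ by Lemma A.2. Each summand is at most $Ck_0\|\theta\|^2/N$. We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1): if independent positive semidefinite $d\times d$ matrices have norms at most $R$ and their sum has mean $\succeq mI$, then the sum is $\succeq mI/2$ except with probability at most $de^{-m/(8R)}$. Here that probability is at most $CNe^{-cN}$.

(b) The first sum has summands bounded by $C\tau$, mean $O(N\tau^{1-\alpha})=O(\tau)$, and variance $O(N\tau^{2-\alpha})=O(\tau^2)$. Since $\rho_NN=\tau\log^2N$, Bernstein's inequality gives failure probability at most $e^{-c\log^2N}$ at each $a$. The function $F_\ell$ is uniformly Lipschitz in the probability vector proportional to $(e^{a_t})_t$. A union bound over an $N^{-1}$-net of the simplex therefore suffices. The second bound follows in the same way from (A.1), and only $k\le\tau$ matters.

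(c) Each pair has $\mathbb E[1+Y_\ell/N;Y_\ell>\tau]\le CN^{-1-3\delta}$. On $2N$ nodes there are at most $(CN)^{k+1}$ trees and $(2N)^k$ cycles with $k$ edges. A tree of $k_0$ large pairs thus occurs with probability at most $CN(CN^{-3\delta})^{k_0}$. Also, summing over all trees $\mathcal T$ with at least one edge,
$$
\sum_{\mathcal T}\mathbb E[K(\mathcal T);\text{ all pairs of }\mathcal T\text{ large}]\le CN^{1-3\delta}. \tag{A.15}
$$

Consequently, the expected number of cycles of large pairs, or trees of large pairs with $K>N^{1-2\delta}$, is at most $CN^{-\delta}$. Disjoint subgraphs are independent, so $k_0$ disjoint ones occur with probability at most $(CN^{-\delta})^{k_0}$. A large $k_0$ gives the first two claims.

Let $X_{\mathcal T}=K(\mathcal T)/N^{1-2\delta}$ if all pairs of $\mathcal T$ are large and this ratio is at most one, and let $X_{\mathcal T}=0$ otherwise. Use $e^x\le1+2x$ on $[0,1]$, and expand the resulting product over families of disjoint trees. By independence and (A.15),
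$$
\mathbb E\exp\Big(\sum_{\text{tame clusters }\mathcal T}X_{\mathcal T}\Big)\le\exp\Big(2\sum_{\mathcal T}\mathbb EX_{\mathcal T}\Big)\le2 .
$$
Hence $\sum_{v\text{ tame}}K_v\le k_0N^{1-2\delta}\log^2N\le\tau$, except with probability at most $2e^{-\log^2N}$. This also gives $|\mathcal D|\le\tau+k_0^2$. The bound on the total large flow follows from Bernstein's inequality, (A.1), and $Y_\ell\le N^{2-\delta}$.

(d) Condition on the identities and values of the large pairs, and suppose (c) holds. The small flows are then independent, at most $\tau$, and have bounded means. Since $|\mathcal D|\le2\tau$, Bernstein's inequality applies as in (b).

(e) Under the same conditioning, the bridges at any one block satisfy
$$
\sum\mathbb E\lambda_\ell\le \frac CN\Big(\sum_{w\text{ tame}}K_w+k_0^2N^{1-2\delta}\Big)\le CN^{-\delta}.
$$
There are at most $N$ choices of root block and at most $4^k$ rooted plane trees with $k$ edges. Independence gives $\mathbb E\Lambda_k\le N(CN^{-\delta})^k$. Apply Markov's inequality and sum over $k$. ∎

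The remaining lemmas are deterministic. They concern any shrunken array on $\mathcal G$, whose entries we again denote by $y_\ell$. The graph, $K_v$, and $\lambda_\ell$ are those of the array before shrinking. Shrinking one small pair changes (a) by $O(\|\theta\|^2/N)$ and (b) by $O(\tau)$. The bounds of Lemma A.4 therefore persist up to constants.

**Lemma A.5 (The core).** *Problem (3) has a solution, and its Hessian is nonsingular modulo the normalization. When the core effects are balanced,*
$$
|b|+\max_{v\notin\mathcal D}|\xi_v|\le C\rho_N .
$$
*If all large pairs are shrunk to zero, this bound and (A.16) below hold with every node counted in the core.*

*Proof.* Let $\theta$ collect $b$ and balanced core effects, with $\|\theta\|_\infty=|b|+\max_v|\xi_v|$. For a gradient $F$, put $\|F\|_*=N^{-2}|F_b|+N^{-1}\max_v|F_v|$. A *core pair* has both nodes in the core.

Extend $\theta$ by zero on $\mathcal D$. The pairs that touch $\mathcal D$ contribute at most $C|\mathcal D|\|\theta\|^2/N$ to Lemma A.4(a). Together with (b), this gives
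$$
c\|\theta\|^2\le\sum_{\text{core pairs}}Y_\ell|h_\ell(\theta)|^2\le C\|\theta\|^2. \tag{A.16}
$$

Let $\mathcal J$ be the matrix of a form $\sum_{\text{core pairs}}h_\ell'\bar W_\ell h_\ell$, where $\bar W_\ell\asymp Y_\ell I$ on $\mathbb V$. We claim that
$$
\|\theta\|_\infty\le C\|\mathcal J\theta\|_*. \tag{A.17}
$$
Put $F=\mathcal J\theta$. By (A.16), $c\|\theta\|^2\le\theta'F\le CN\|\theta\|\|F\|_*$. Hence $|b|+N^{-1}\sum_v|\xi_v|\le C\|F\|_*$. In the equation for node $v$, split the flows at a constant $k$. Lemma A.4(b),(d) give
$$
c|\xi_v|\le Ck\|F\|_*+C(k^{1-\alpha}+\rho_N)\max_w|\xi_w|.
$$
A large fixed $k$ proves (A.17). The same proof works with $b$ and its equation deleted.

Let $\mathcal L^c$ be the sum of the losses of the core pairs. By Lemma A.4(b)–(d), $\|\nabla\mathcal L^c(0)\|_*\le C\rho_N$. For balanced $F$ with $\|F\|_*\le C\rho_N$, consider the map
$$
\theta\mapsto\Big(\int_0^1\nabla^2\mathcal L^c(u\theta)\,du\Big)^{-1}\{F-\nabla\mathcal L^c(0)\}.
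$$
By (A.17), it sends the unit $\|\cdot\|_\infty$ ball continuously into a ball of radius $C\rho_N$. Brouwer's theorem gives a solution of $\nabla\mathcal L^c(\theta)=F$ in that ball. By strict convexity it is the only balanced solution.

Taking $F=0$ shows that $\mathcal L^c$ has bounded level sets. All other losses are bounded below. Each marked node has flow at least $cN$ with the core in every period, so (A.14) makes the full criterion coercive. The same flows, with (A.16), make its Hessian nonsingular.

At the minimizer of the full criterion, $\nabla\mathcal L^c$ offsets the gradient of the pairs that touch $\mathcal D$. Residuals are at most $2Y_\ell$ in norm, so Lemma A.4(b)–(d) bound this gradient by $C\rho_N$ in $\|\cdot\|_*$. The fixed-point argument gives the stated bound.

If all large pairs are zero, the same proof applies with $\mathcal D$ empty. ∎

The effects of marked nodes need not be small, or even bounded. The next lemma limits how far they can move. Let $p_{vt}=e^{\xi_{vt}}/\sum_se^{\xi_{vs}}$ at the solution.

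**Lemma A.6 (Marked nodes).** *Every node of a tame cluster satisfies $\min_tp_{vt}\ge c/K_v$.*

*Proof.* Let $f_v$ be the sum of the residuals of the small pairs at $v$. Pairs joining $v$ to the core have fitted shares comparable to $p_v$. Lemma A.4(b),(d) therefore give $f_{vt}\ge cN-CNp_{vt}$. Thus, for some $c_1>0$,
$$
p_{vt}<c_1\quad\Longrightarrow\quad f_{vt}\ge c_1N. \tag{A.18}
$$
With $\ell$ ranging over the large pairs of the cluster, the first-order conditions are
$$
f_v+\sum_{\ell\ni v}\hat r_\ell=0,\qquad\mathbf 1'f_v=0. \tag{A.19}
$$

These are the conservation laws of a circulation on a graph of bounded size. The graph has a vertex $(v,t)$ for each node and period, and a hub for each node. The flows are:

- $f_{it}$ from the hub of exporter $i$ to $(i,t)$;
- $f_{jt}$ from $(j,t)$ to the hub of importer $j$;
- $\hat r_{\ell t}$ from $(j,t)$ to $(i,t)$, for $\ell=(i,j)$.

Suppose $p_{v_0t_0}<c_1$, since otherwise there is nothing to prove. A circulation is a sum of flows on simple cycles that agree with it in sign, with no more cycles than edges. By (A.18), one such cycle passes through the edge carrying $f_{v_0t_0}$ and has flow at least $cN$.

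Let $\sigma_v,\sigma_\ell\in\{0,\pm1\}^T$ be the signed indicators of this cycle. They satisfy (A.19), and $\sigma_{v_0t_0}=1$. Summing over periods gives $\sum_{\ell\ni v}\mathbf 1'\sigma_\ell=0$ at each node. Because the cluster is a tree, removing leaves one at a time shows that $\mathbf 1'\sigma_\ell=0$ for every $\ell$.

Let $\hat\mu_\ell=y_\ell-\hat r_\ell$, and omit pairs with $\sigma_\ell=0$. Up to multiples of $\mathbf 1$, we have $\log p_v=\xi_v$ and $\log\hat\mu_\ell=\xi_i+\xi_j+O(1)$. The node effects cancel by (A.19), so
$$
\sum_v\sigma_v'\log p_v+\sum_\ell\sigma_\ell'\log\hat\mu_\ell=O(1).
$$
Each term can be bounded above according to its sign:

- If $\sigma_{vt}=1$, then $\log p_{vt}\le0$.
- If $\sigma_{vt}=-1$, then $f_{vt}<0$, so $p_{vt}\ge c_1$.
- If $\sigma_{\ell t}=1$, then $\hat\mu_{\ell t}\le y_{\ell t}$.
- If $\sigma_{\ell t}=-1$, then $\hat\mu_{\ell t}\ge y_{\ell t}+cN$.

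Keeping the term for $(v_0,t_0)$ and bounding the others,
$$
-\log p_{v_0t_0}\le C+\sum_\ell\sum_t\sigma_{\ell t}\log\frac{N+y_{\ell t}}{N+y_{\ell(2)}}.
$$
The denominators may be inserted because $\mathbf 1'\sigma_\ell=0$. By (A.2), all periods other than the largest and the smallest contribute $O(1)$. Those two contribute at most $\log\{(N+y_{\ell(1)})/(N+y_{\ell(T)})\}\le\log(1+Y_\ell/N)$. Summing over $\ell$ gives $-\log p_{v_0t_0}\le C+\log K_{v_0}$. ∎

**Lemma A.7 (Fitted residualization).** *The bounds (A.3) and (A.4) hold.*

*Proof.* Work with one regressor at a time. Write $\hat x_\ell=\tilde x_\ell-A_i-A_j$, with $A$ balanced on the core. Let $A^c$ and $A^{\mathcal D}$ be the maxima of $|A_v|$ over the core and over $\mathcal D$.

*Step 1: Core nodes.* At a core node, the sum of $\hat W_\ell\tilde x_\ell$ over core pairs is $O(\rho_NN)$, by (2), Lemma A.4(b),(d), and Lemma A.5. The remaining pairs contribute $O(\rho_NN(1+A^c+A^{\mathcal D}))$ to its normal equation. By (A.17),
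$$
A^c\le C\rho_N(1+A^c+A^{\mathcal D}). \tag{A.20}
$$

*Step 2: Leverage of a bridge.* Given the core values, $(A_v)_{v\in\mathcal D}$ solves a scalar weighted regression over the pairs that touch $\mathcal D$. Its responses are at most $C(1+A^c)$. The pairs joining marked nodes to the core contribute at least $cN\sum_{v\in\mathcal D}A_v'\Sigma(p_v)A_v$ to its quadratic form.

For a bridge $\ell=(i,j)$, Lemma A.6 gives two bounds:
$$
\vartheta_{\ell t}(\hat h_\ell)\le \frac{Cp_{it}}{\min_sp_{js}}\le CK_jp_{it},\qquad\vartheta_{\ell t}(\hat h_\ell)\le1\le CK_ip_{it}.
$$
By (A.12), $\hat W_\ell\preceq CN\lambda_\ell\Sigma(p_i)$. The same holds with $p_j$ in place of $p_i$. Every row of the bridge therefore has leverage at most $C\lambda_\ell$.

*Step 3: Marked nodes.* Draw $S$ as in Lemma A.1 and fix $v\in\mathcal D$. Let $\mathsf m$ be the number of blocks in the component of $v$, where blocks are linked by bridges that have a row in $S$.

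The nonsingular matrix $Z_S$ is block diagonal over these components, and the component of $v$ has at most $C\mathsf m$ unknowns. Lemma A.1(i),(iii) give
$$
|A_v|\le(1+A^c)\,\mathbb E_S[C^{\mathsf m}].
$$
If $\mathsf m>k$, then $S$ contains a row from each bridge of some tree of $k$ bridges. By Lemma A.1(ii), Step 2, and Lemma A.4(e),
$$
\Pr\nolimits_S(\mathsf m>k)\le C^k\Lambda_k\le (CN^{-\delta/4})^k\qquad\text{for }k\ge20/\delta.
$$
Thus $\mathbb E_S[C^{\mathsf m}]$ is bounded, and $A^{\mathcal D}\le C(1+A^c)$. With (A.20), this yields $A^c\le C\rho_N$ and $A^{\mathcal D}\le C$.

The pairs that touch $\mathcal D$ have total flow $O(\rho_NN^2)$. On core pairs, $\hat x_\ell-\tilde x_\ell$ and $\hat h_\ell$ are $O(\rho_N)$. Lemma A.4(b) then gives $|\hat H-H_N|\le C\rho_N$, which completes (A.3).

*Step 4: Regular pairs.* Let $\ell=(i,j)$ be regular. Either both nodes are in the core, or $\ell$ alone forms a tame cluster with $K\le1+L$. In both cases $|\xi_i|+|\xi_j|\le C_L$.

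Divide the first-order conditions at $i$ and $j$ by $N$. All pairs in them other than $\ell$ are small. Modify these pairs in three steps:

1. Discard those that lead to marked nodes, using Lemma A.4(d).
2. Set $b$ and the effect of the other node to zero, using Lemma A.5.
3. Replace the sums by their population counterparts, using Lemma A.4(b).

Each step costs $O(\rho_N)$, as does setting $b=0$ in the term for $\ell$. Hence $(\xi_i,\xi_j)$ solves the first-order conditions of (4) up to $C_L\rho_N$. Strong convexity on bounded sets gives $|\xi_i-a_i|+|\xi_j-a_j|\le C_L\rho_N$.

Since $A^c\le C\rho_N$ and $A^{\mathcal D}\le C$, the same replacements show that $(A_i,A_j)$ solves (A.13) up to $C_L\rho_N$. That linear system has an inverse bounded by $C_L$. This proves (A.4). ∎
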